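\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ract}{\mathcal{R}^{\mathrm{act}}}
\newcommand{\Raud}{\mathcal{R}^{\mathrm{aud}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}

\title{Sharp FDR bounds and nominal control for\\ active multiple testing with proxy p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

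\begin{document}
\maketitle

\begin{abstract}
When valid p-values are costly, cheap proxies can be used to decide which of them to compute. The active Benjamini-Hochberg (BH) procedure of Xu, Wang, Wasserman, Roeder and Ramdas does this with no assumption on the proxies. Its false discovery rate (FDR) is known to be at most $\alpha(1+\log(1/\alpha))$ when the true p-values are independent or positively dependent, and those authors asked whether the bound can be lowered to $\alpha$. We show that under positive dependence the worst-case FDR is exactly
\[
\alpha+(1-\gamma)\alpha\log\frac{1-\gamma\alpha}{(1-\gamma)\alpha}
\]
for every level $\alpha$ and query parameter $\gamma$ in $(0,1)$. Under independence the worst case always exceeds $\alpha$, and we determine it to within $5\alpha$, uniformly in $\gamma$. We also lower the bounds under negative and arbitrary dependence to ones with optimal leading constants. We then show that the inflation can be removed without any additional query. A new rejection rule, audited BH, has FDR at most $\alpha$ in finite samples for independent or PRDS true p-values and arbitrary proxies.
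\end{abstract}

\tableofcontents

\section{Introduction}

In a large screening study, computing a valid p-value for every hypothesis may cost more than the study can afford. A rough guess at each p-value, taken from a fast approximation or a predictive model, is often nearly free. \citet{xu2025} showed how to combine the two. The expensive p-value is queried with a probability that depends on the guess, and the outcome is a valid \emph{active} p-value however poor the guess is.

The difficulty appears when many active p-values are passed to the BH procedure. The guesses may depend on each other and on all the true p-values, so independence or positive dependence of the true p-values is not inherited. The known FDR bound accordingly carries a factor $1+\log(1/\alpha)$. We answer two questions: how much of this inflation is real, and can it be avoided with the same queries?

\paragraph{Outline} The rest of this section fixes notation and recalls what is known. In Section~\ref{sec:upper} we prove smaller FDR bounds for active BH under each dependence condition. In Section~\ref{sec:sharp} we show that the bound under positive dependence is exact and that the others have the correct leading term. In Section~\ref{sec:audit} we introduce audited BH, prove that it controls the FDR at $\alpha$, and compare its discoveries with those of active BH. The dependence conditions are defined in Appendix~\ref{app:dep}, and the longer proofs are in Appendix~\ref{app:proofs}.

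\subsection{Active BH: multiple testing with randomly queried p-values}

There are $K$ hypotheses, and $\Ncal\subseteq[K]$ indexes the true nulls. The true p-values $\bP=(P_1,\dots,P_K)$ and the proxies $\bQ=(Q_1,\dots,Q_K)$ take values in $[0,1]^K$. We assume that $\Prob(P_i\le s)\le s$ for all $i\in\Ncal$ and $s\ge0$. Nothing is assumed about the law of $\bQ$ given $\bP$. For a discovery set $\Rcal\subseteq[K]$, write
\[
\FDP(\Rcal)=\frac{|\Rcal\cap\Ncal|}{|\Rcal|\vee1},\qquad \FDR(\Rcal)=\E[\FDP(\Rcal)].
\]

A set $\Rcal$ is \emph{self-consistent} at level $\alpha$ for a vector $(p_1,\dots,p_K)$ if $p_i\le\alpha|\Rcal|/K$ for every $i\in\Rcal$. The BH procedure \citep{bh1995} returns the self-consistent set that contains all others. Equivalently, it rejects $\{i:p_i\le t\}$, where $t$ is the largest entry of the vector satisfying
\begin{equation}\label{eq:crossing}
\alpha\,\#\{i:p_i\le t\}\ge Kt,
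\end{equation}
and it rejects nothing if there is no such entry.

Fix $\alpha,\gamma\in(0,1)$. Let $\bU=(U_1,\dots,U_K)$ be i.i.d.\ uniform on $(0,1)$ and independent of $(\bP,\bQ)$. The query indicators and active p-values of \citet{xu2025} are
\begin{equation}\label{eq:active}
T_i=\ind{U_i>\gamma Q_i},\qquad \tilde P_i=(1-T_i)Q_i+T_i\frac{P_i}{1-\gamma}.
\end{equation}
The value $P_i$ is observed only if $T_i=1$. \emph{Active BH} applies BH at level $\alpha$ to $(\tilde P_1,\dots,\tilde P_K)$, and we call its output $\Ract$. With $\ell_K=\sum_{k=1}^K1/k$, the main FDR theorem of \citet{xu2025} states that
\begin{equation}\label{eq:old}
\FDR(\Ract)\le
\begin{cases}
\alpha(1+\log(1/\alpha)) & \bP\text{ independent or positively dependent (PRDN)},\\
\alpha(3.18+\log(1/\alpha)) & \bP\text{ negatively dependent (WNDN)},\\
\alpha\ell_K & \bP\text{ arbitrarily dependent}.
\end{cases}
\end{equation}
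This is Theorem~6 in their version of December 2026, which leaves open whether the first line can be replaced by $\alpha$.

We use three further symbols throughout:
\[
\beta=(1-\gamma)\alpha,\qquad b=\frac{\beta}{1-\gamma\alpha},\qquad \Acal=\{i\in[K]:U_i>\gamma\}.
\]
We call $\Acal$ the \emph{audit set}. It is independent of $(\bP,\bQ)$, and since $Q_i\le1$, all of its members are queried whatever the proxies are.

\paragraph{Related work.} The closest result is \eqref{eq:old}. It comes from general bounds for self-consistent sets, a notion due to \citet{br2008}. Following \citet{dsz2018}, \citet{su2018} bounded the FDP of such a set through the Simes statistic of the nulls, and obtained $\alpha(1+\log(1/\alpha))$ under PRDN. The version for negative dependence is due to \citet{chi2024} and \citet{fischer2024}. Our upper bounds apply Su's argument to the queried discoveries only, and treat the unqueried ones separately.

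\citet{su2018} also showed that his bound is asymptotically tight as $\alpha\to0$, by making the non-null p-values functions of the null ones. We borrow his idea of steering the threshold to a place where the nulls are overrepresented. His construction is not available when the whole vector $\bP$ is independent or PRDS, since ordinary BH on $\bP$ then controls the FDR. In our examples the steering is done by the proxies alone.

\citet{kuang2025} extend active statistics to exact query budgets. They prove FDR control at $\alpha$ when $\bP$ is valid and PRDS \emph{conditionally on the proxies}. This covers proxies independent of $\bP$, but it excludes a proxy that predicts its own uniform null p-value, as is typical when both are computed from the same data. Audited BH needs no such condition.

\section{False discovery rate (FDR) bounds for active BH}\label{sec:upper}

\subsection{Separating queried from unqueried discoveries}

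A small proxy is rarely left unqueried. As a result, unqueried discoveries cost at most $\gamma\alpha$ under any dependence, and only the remaining level $\beta$ can be inflated. To state this, let
\[
N(s)=\#\{i\in\Ncal:P_i\le s\},\qquad M=\sup_{s>0}\frac{N(s)}{Ks},\qquad W=\frac{\#\{i\in\Ract:T_i=0\}}{|\Ract|\vee1}.
\]

\begin{proposition}\label{prop:split}
For every joint law of $(\bP,\bQ)$, we have $\E[W\mid\bP,\bQ]\le\gamma\alpha$ and
\begin{equation}\label{eq:link}
\FDR(\Ract)\le\gamma\alpha+\beta\int_b^\infty\frac{\Prob(M\ge1/x)}{x^2}\,dx.
\end{equation}
\end{proposition}

\begin{proof}
Write $R=|\Ract|$. If $i\in\Ract$ and $T_i=0$, then $0<Q_i\le\alpha R/K$. Hence
\[
W\le\sum_{i:Q_i>0}(1-T_i)\frac{\alpha}{KQ_i}.
\]
The first claim follows because $\E[1-T_i\mid\bP,\bQ]=\gamma Q_i$.

If $i\in\Ract$ and $T_i=1$, then $P_i\le\beta R/K$. Therefore
\begin{equation}\label{eq:split}
\FDP(\Ract)\le W+\frac{N(\beta R/K)}{R\vee1}\le W+\beta M.
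\end{equation}
The FDP is also at most $1$. Jensen's inequality, conditionally on $(\bP,\bQ)$, gives
\[
\FDR(\Ract)\le\E[(\gamma\alpha+\beta M)\wedge1]=\gamma\alpha+(1-\gamma\alpha)\,\E[(bM)\wedge1].
\]
Finally, $\E[(bM)\wedge1]=\int_0^1\Prob(bM\ge u)\,du$, and the substitution $u=b/x$ yields \eqref{eq:link}.
\end{proof}

\subsection{Bounds under each type of dependence}

\begin{theorem}\label{thm:upper}
For all $K$, all $\alpha,\gamma\in(0,1)$ and arbitrary proxies,
\[
\FDR(\Ract)\le
\begin{cases}
\alpha+\beta\log(1/b) & \bP\text{ is PRDN},\\
\alpha+\beta\min\{\log(1/b),\ 4+\log(1+\gamma/\beta)\} & \bP\text{ is independent},\\
\alpha+\beta(2.18+\log(1/b)) & \bP\text{ is WNDN},\\
\alpha+\beta(\ell_K-1) & \bP\text{ is arbitrarily dependent}.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $K\ge2$, every line is strictly smaller than its counterpart in \eqref{eq:old}. This is immediate for the last line. For the others, put $h_c(x)=x(c+\log(1/x))$ with $c\in\{1,3.18\}$. This function is strictly concave, $h_c(1)\ge1$, and $\alpha=\gamma\alpha\cdot1+(1-\gamma\alpha)b$. Hence
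\[
\alpha+\beta(c-1+\log(1/b))=\gamma\alpha+(1-\gamma\alpha)h_c(b)<h_c(\alpha).
\]
For example, at $\alpha=0.05$ the PRDN bound in \eqref{eq:old} is $0.200$. The new bound is $0.142$ for $\gamma=0.5$ and $0.076$ for $\gamma=0.9$, to three decimals.

\section{The sharpness of the bounds}\label{sec:sharp}

For a dependence condition $\mathcal C$, let $\Psi_{\mathcal C}(\alpha,\gamma)$ be the supremum of $\FDR(\Ract)$ over all $K$, all $\Ncal$, and all laws of $(\bP,\bQ)$ under which $\bP$ satisfies $\mathcal C$.

\subsection{The exact worst case under positive dependence}

PRDN restricts only the null p-values. One might hope to gain from the stronger PRDS condition, or from proxies that move in the same direction as the true p-values. Neither helps.

\begin{theorem}\label{thm:exact}
For all $\alpha,\gamma\in(0,1)$,
\[
\Psi_{\mathrm{PRDS}}(\alpha,\gamma)=\Psi_{\mathrm{PRDN}}(\alpha,\gamma)=\alpha+(1-\gamma)\alpha\log\frac{1-\gamma\alpha}{(1-\gamma)\alpha}.
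\]
The supremum is unchanged if we require that the non-null p-values be constants, and that $\Prob((\bP,\bQ)\in D\mid P_i=x)$ be nondecreasing in $x$ for every $i\in\Ncal$ and every increasing set $D$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. It places the non-nulls at several widely separated thresholds, with slightly too few at each threshold to satisfy \eqref{eq:crossing}. The null proxies all point to one of these thresholds, and the unqueried nulls supply the missing count there. The selected threshold is the one at which the nulls are most overrepresented.

\subsection{Independence, negative dependence and arbitrary dependence}

\begin{theorem}\label{thm:ind}
For all $\alpha,\gamma\in(0,1)$,
\begin{align}
\Psi_{\mathrm{ind}}(\alpha,\gamma)&\ge\alpha+(1-\alpha)(1-e^{-\beta})>\alpha,\label{eq:ind1}\\
\Psi_{\mathrm{ind}}(\alpha,\gamma)&\ge\beta\log(1+\gamma/\beta)-3\beta.\label{eq:ind2}
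\end{align}
Together with Theorem~\ref{thm:upper}, this gives $|\Psi_{\mathrm{ind}}(\alpha,\gamma)-\beta\log(1+\gamma/\beta)|\le5\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:ind}. By \eqref{eq:ind1}, the question of \citet{xu2025} has a negative answer at every $\alpha$ and $\gamma$, even under independence.

Independent p-values are WNDN. So for fixed $\gamma$ and $\alpha\to0$, each of $\Psi_{\mathrm{ind}}$, $\Psi_{\mathrm{PRDN}}$ and $\Psi_{\mathrm{WNDN}}$ equals
\[
(1-\gamma)\,\alpha\log(1/\alpha)+O(\alpha).
\]
Independence and positive dependence behave differently when $\gamma$ is small. If $\gamma\le\alpha$, then $\Psi_{\mathrm{ind}}\le6\alpha$, whereas $\Psi_{\mathrm{PRDS}}\to\alpha(1+\log(1/\alpha))$ as $\gamma\to0$.

For arbitrary dependence we add proxies to the classical construction of \citet{hommel1983} and \citet{guorao2008}.

\begin{proposition}\label{prop:arb}
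For fixed $K$ and $\gamma$, the smallest constant $C$ such that $\FDR(\Ract)\le C\alpha$ for all $\alpha$ and all laws of $(\bP,\bQ)$ is $\gamma+(1-\gamma)\ell_K$.
\end{proposition}

\begin{proof}
This constant is valid by Theorem~\ref{thm:upper}. Conversely, let all hypotheses be null and suppose that $\beta\ell_K\le1$. Draw $J$ with $\Prob(J=k)=\beta/k$ for $k\in[K]$, and $J=0$ otherwise. Give a uniformly random set of $J$ hypotheses the p-value $\beta J/K$, and give the others the p-value $1$. Then $\Prob(P_i=\beta k/K)=\beta/K$ for each $k\in[K]$, so $P_i$ is valid.

Set all proxies to $0$ if $J\ge1$, and to $\alpha/K$ if $J=0$. Active BH makes a discovery if $J\ge1$, and also if $J=0$ and some hypothesis is unqueried. Thus
\[
\FDR(\Ract)\ge\beta\ell_K+(1-\beta\ell_K)(1-e^{-\gamma\alpha}).
\]
Divide by $\alpha$ and let $\alpha\to0$.
\end{proof}

\section{Audited BH: FDR control at level $\alpha$ with the same queries}\label{sec:audit}

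The examples behind Theorems~\ref{thm:exact} and~\ref{thm:ind} work because the proxies can move the rejection threshold. We prevent this by computing the threshold from the audit set alone, and then applying it to every queried p-value. The audit set holds about a fraction $1-\gamma$ of the hypotheses, which lowers the effective level by that factor. Active BH already pays the same factor in \eqref{eq:active}, and the new rule does not need to rescale the p-values.

\begin{algorithm}[h]
\caption{Audited BH.}\label{alg:audit}
\KwIn{Level $\alpha$, query parameter $\gamma$, proxies $\bQ$, and a slope $a$ as in Theorem~\ref{thm:audit}.}
Draw $\bU$ and query $P_i$ whenever $T_i=\ind{U_i>\gamma Q_i}$ equals $1$, as in active BH.\\
Set $\Acal=\{i:U_i>\gamma\}$.\\
Compute $\hat k=\max\{k\in\{0,\dots,K\}:\#\{i\in\Acal:P_i\le ak/K\}\ge k\}$.\\
Set $\tau=\max\{\alpha,a\hat k\}/K$.\\
\KwOut{$\Raud=\{i:T_i=1,\ P_i\le\tau\}$.}
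\end{algorithm}

\subsection{FDR control under arbitrary proxies}

Let $\hat\gamma=1-|\Acal|/K$.

\begin{theorem}\label{thm:audit}
For all $K$, all $\alpha,\gamma\in(0,1)$ and arbitrary proxies, Algorithm~\ref{alg:audit} satisfies the following.
\begin{enumerate}
\item[(i)] If $\bP$ is independent or PRDS and $a=\alpha$, then $\FDR(\Raud)\le\alpha|\Ncal|/K$.
\item[(ii)] If $\bP$ is independent and $a=\alpha/(1-\hat\gamma\alpha)$, then $\FDR(\Raud)\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We condition on $\bU$ throughout. This fixes $\Acal$ and $a$, and leaves the law of $\bP$ unchanged. By maximality of $\hat k$, exactly $\hat k$ members of $\Acal$ have $P_i\le a\hat k/K$. All of them are queried, so they belong to $\Raud$.

(i) Put $\kappa=\hat k\vee1$ and $s_k=\alpha k/K$. Then $\tau=s_\kappa$ and $|\Raud|\vee1\ge\kappa$, so
\[
\FDP(\Raud)\le\sum_{i\in\Ncal}\frac{\ind{P_i\le s_\kappa}}{\kappa}.
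\]
The right side does not involve $\bQ$, and $\kappa$ is a nonincreasing function of $\bP$. We can therefore use the telescoping argument of \citet{by2001} and \citet{br2008}. Fix $i\in\Ncal$ and let $g_k=\Prob(\kappa\le k\mid P_i\le s_k)$, with $g_k=0$ when $\Prob(P_i\le s_k)=0$. The event $\{\kappa\le k-1\}$ is increasing in $\bP$, so PRDS gives $\Prob(\kappa=k,\ P_i\le s_k)\le s_k(g_k-g_{k-1})$. Hence
\[
\E\left[\frac{\ind{P_i\le s_\kappa}}{\kappa}\right]\le\frac{\alpha}{K}\sum_{k=1}^K(g_k-g_{k-1})\le\frac{\alpha}{K}.
\]

(ii) Let $X$ be the FDP of $\{i\in\Acal:P_i\le a\hat k/K\}$. This set is the output of BH on the $|\Acal|$ audited p-values at level $a(1-\hat\gamma)<1$, so $\E[X]\le a(1-\hat\gamma)$. Let $B=\#\{i\in\Ncal\setminus\Acal:P_i\le\tau\}$. Since $\tau$ is a function of $\bP_\Acal=(P_i)_{i\in\Acal}$, independence gives $\E[B\mid\bP_\Acal]\le\hat\gamma K\tau$. We claim that
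\begin{equation}\label{eq:audit-cond}
\E[\FDP(\Raud)\mid\bP_\Acal]\le\frac{X+\hat\gamma a}{1+\hat\gamma a}.
\end{equation}
If $\hat k\ge1$, then $K\tau=a\hat k$. The function $f(y)=(X\hat k+y)/(\hat k+y)$ is nondecreasing and concave on $[0,\infty)$, and $\FDP(\Raud)\le f(B)$. Jensen's inequality gives \eqref{eq:audit-cond}.

If $\hat k=0$, then $X=0$, $K\tau=\alpha\le a$, and no member of $\Acal$ is rejected. So $\FDP(\Raud)\le B$, whose conditional mean is at most $\hat\gamma\alpha=\hat\gamma a/(1+\hat\gamma a)$. This proves the claim. Taking expectations in \eqref{eq:audit-cond} bounds the FDR by $a/(1+\hat\gamma a)=\alpha$.
\end{proof}

\subsection{Comparing the discoveries of audited BH and active BH}

One could also reach level $\alpha$ by running active BH at a lower nominal level. By Theorems~\ref{thm:exact} and~\ref{thm:ind}, for fixed $\gamma$ the level would have to shrink by a factor of order $\log(1/\alpha)$. The next result shows that audited BH gives up much less when there are many discoveries. It holds for every realization of the true p-values and proxies.

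\begin{proposition}\label{prop:power}
Let $\Rcal'$ be the output of active BH at level $\alpha'$, computed with the same $\bU$ as $\Raud$. Suppose that either
\[
a=\alpha\ \text{ and }\ \alpha'<\frac{\alpha}{1+\gamma\alpha},\qquad\text{or}\qquad a=\frac{\alpha}{1-\hat\gamma\alpha}\ \text{ and }\ \alpha'<\alpha.
\]
There are constants $C,c>0$, depending only on $(\alpha,\alpha',\gamma)$, such that for all $K$ and all integers $r\ge1$,
\[
\Prob\bigl(|\Rcal'|\ge r\text{ and }\{i\in\Rcal':T_i=1\}\not\subseteq\Raud\ \big|\ \bP,\bQ\bigr)\le Ce^{-cr}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:power}. At $\alpha=0.05$ and $\gamma=0.5$, the first condition allows $\alpha'=0.0487$. Audited BH never rejects an unqueried hypothesis. By Proposition~\ref{prop:split}, such hypotheses make up an expected fraction of at most $\gamma\alpha'$ of $\Rcal'$.

\section{Conclusion}

Active BH does not control the FDR at its nominal level, even for independent true p-values. We found its exact worst case under positive dependence, and the leading term of its worst case under independence, negative dependence and arbitrary dependence. For independent or PRDS p-values, the inflation disappears once the threshold is computed from the hypotheses that would have been queried regardless of their proxies.

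Two questions remain. We have not determined the terms of order $\alpha$ in $\Psi_{\mathrm{ind}}$ and $\Psi_{\mathrm{WNDN}}$. Also, Proposition~\ref{prop:power} is informative only when there are many discoveries, and other rules may make better use of the queries when signals are few.

\appendix

\section{Definitions of the dependence conditions}\label{app:dep}

We call $\bP$ independent if its coordinates are mutually independent. A measurable set $D$ is \emph{increasing} if $x\in D$ and $y\ge x$ coordinatewise imply $y\in D$.

\begin{definition}
$\bP$ is \emph{positively regression dependent on the subset of nulls} (PRDS) if, for every $i\in\Ncal$ and every increasing $D$, the map $x\mapsto\Prob(\bP\in D\mid P_i\le x)$ is nondecreasing where it is defined. It is \emph{positively regression dependent within the nulls} (PRDN) if the subvector $(P_i)_{i\in\Ncal}$ is PRDS.
\end{definition}

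\begin{definition}
$\bP$ is \emph{weakly negatively dependent on the nulls} (WNDN) if
\[
\Prob(P_i\le s\text{ for all }i\in I)\le\prod_{i\in I}\Prob(P_i\le s)\qquad\text{for all }I\subseteq\Ncal\text{ and }s\in[0,1].
\]
\end{definition}

Independence implies PRDS and WNDN, and PRDS implies PRDN. We use the following classical result: if the null p-values are valid and $\bP$ is PRDS, then BH at level $x\in(0,1)$ applied to $\bP$ has FDR at most $x$ \citep{bh1995,by2001,br2008}.

\section{Proofs}\label{app:proofs}

Throughout, $R=|\Ract|$ and $V=|\Ract\cap\Ncal|$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The event $\{M\ge1/x\}$ occurs exactly when $N(jx/K)\ge j$ for some integer $j\ge1$.

\paragraph{PRDN.} For $x<1$, this event implies that BH at level $x$, applied to the null p-values alone, makes a discovery. By the result quoted in Appendix~\ref{app:dep}, $\Prob(M\ge1/x)\le x\wedge1$. The integral in \eqref{eq:link} is then at most $1+\log(1/b)$. The bound follows since $\gamma\alpha+\beta=\alpha$.

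\paragraph{WNDN.} We use the union bound of \citet{chi2024}:
\[
\Prob(M\ge1/x)\le\sum_{j=1}^K\binom Kj\Bigl(\frac{jx}{K}\Bigr)^j\le\sum_{j\ge1}\frac{(jx)^j}{j!}.
\]
If $x=we^{-w}$ with $0<w<1$, then $w=\sum_{j\ge1}j^{j-1}x^j/j!$ \citep{corless1996}. Differentiating shows that the last series in the display equals $w/(1-w)$.

Let $x_0=1/(2\sqrt e)$, which corresponds to $w=1/2$, and suppose first that $b<x_0$. We use the series for $x\le x_0$ and the trivial bound $1$ for $x>x_0$. Changing variables from $x$ to $w$, and noting that $w\ge x$, we get
\begin{align*}
\int_b^\infty\frac{\Prob(M\ge1/x)}{x^2}\,dx
&\le\int_b^{1/2}\frac{e^w}{w}\,dw+2\sqrt e\\
&\le\log(1/b)-\log2+\sum_{j\ge1}\frac{2^{-j}}{j\cdot j!}+2\sqrt e\ \le\ \log(1/b)+3.18.
\end{align*}
The last step uses that the sum is below $0.571$, that $2\sqrt e<3.298$, and that $\log2>0.693$. If $b\ge x_0$, the integral is at most $1/b$. This is again at most $\log(1/b)+3.18$, because $y-\log y<3.18$ on $[1,2\sqrt e]$. Now apply \eqref{eq:link}.

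\paragraph{Arbitrary dependence.} If $P_i\le\beta R/K$, then $P_i\le\beta$ and $R\ge\lceil KP_i/\beta\rceil$. Null p-values are almost surely positive, so \eqref{eq:split} gives
\[
\FDP(\Ract)\le W+\sum_{i\in\Ncal}\frac{\ind{P_i\le\beta}}{\lceil KP_i/\beta\rceil}.
\]
Each summand is nonincreasing in $P_i$. Its mean is therefore at most its mean under the uniform law, which is $\beta\ell_K/K$, as in \citet{by2001}. Thus $\FDR(\Ract)\le\gamma\alpha+\beta\ell_K$.

\paragraph{Independence.} The first term of the minimum is the PRDN bound. For the second, we show that $\Ract$ either does not depend on the proxies or is large.

Let $\Rcal_\Acal$ be the output of BH at level $\beta$ on the vector with entries $P_i$ for $i\in\Acal$ and $1$ for $i\notin\Acal$. These entries are independent and valid, so $\FDR(\Rcal_\Acal)\le\beta$. The self-consistent sets for this vector at level $\beta$ are exactly the subsets of $\Acal$ that are self-consistent for the active p-values at level $\alpha$. Hence $\Ract\subseteq\Acal$ implies $\Ract=\Rcal_\Acal$.

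Order the hypotheses by increasing $P_i$, breaking ties by index. Let $G_1$ be the first position in this order that is occupied by a hypothesis outside $\Acal$, with $G_1=\infty$ if there is none. Put
\[
G_2=\frac{K\min_iU_i}{\gamma\alpha},\qquad G=G_1\wedge G_2.
\]
Given $\bP$, the reordered $U_i$ are still i.i.d.\ uniform. So $G$ is independent of $\bP$, and a union bound gives
\begin{equation}\label{eq:G}
\Prob(G\le x)\le\gamma x+\gamma\alpha x\le2\gamma x\qquad(x>0).
\end{equation}

Suppose that $\Ract$ contains some $j\notin\Acal$. If $T_j=0$, then $U_j\le\gamma Q_j\le\gamma\alpha R/K$, so $R\ge G_2$. If $T_j=1$, then the first $G_1-1$ hypotheses in the order are queried and have true p-values at most $P_j$. They are rejected along with $j$, so $R\ge G_1$. In both cases $R\ge G$. Writing $M_s=\sup_{u\ge s}N(u)/(Ku)$, we conclude from \eqref{eq:split} that
\begin{equation}\label{eq:three}
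\FDP(\Ract)\le\FDP(\Rcal_\Acal)+W+\beta M_{\beta G/K}.
\end{equation}

We next show that, for every $s>0$,
\begin{equation}\label{eq:Ms}
\E[M_s]\le2+\log\Bigl(1+\frac1{Ks}\Bigr).
\end{equation}
This is trivial for $s\ge1$. For $s<1$ we may take the null p-values to be uniform, because they are independent and $M_s$ is nonincreasing in each. Then $N(u)/(Ku)$ is a nonnegative martingale as $u$ decreases from $1$ to $s$. Its mean is at most $1$, and its second moment at $s$ is at most $A=1+1/(Ks)$. Doob's maximal inequality gives $\Prob(M_s>y)\le\min\{1,1/y,A/y^2\}$. Integrating over $y>0$ proves \eqref{eq:Ms}.

By \eqref{eq:G}, $G$ is stochastically at least as large as a uniform variable divided by $2\gamma$. Since $G$ is independent of $\bP$, \eqref{eq:Ms} gives
\[
\E[M_{\beta G/K}]\le2+\int_0^1\log\Bigl(1+\frac{2\gamma}{\beta u}\Bigr)du\le2+\log(1+\gamma/\beta)+\int_0^1\log\frac2u\,du\le4+\log(1+\gamma/\beta).
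\]
The first two terms of \eqref{eq:three} have total mean at most $\beta+\gamma\alpha=\alpha$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The upper bound is in Theorem~\ref{thm:upper}. We construct laws with the additional properties whose FDR approaches it.

\paragraph{The construction.} Fix an integer $L\ge2$ and $\delta\in(0,\gamma\alpha)$, and let $\varepsilon>0$ be small. The constants in $O(\varepsilon)$ may depend on $\alpha,\gamma,L$ and $\delta$, but not on $K$. For $l\in[L]$, define
\[
m_l=b^{-(l-1)/L},\qquad \phi_l=\gamma\alpha+\beta m_l,\qquad t_l=\varepsilon^l,\qquad s_l=(1-\gamma)t_l.
\]
Since $m_l<1/b$, we have $\phi_l<1$. For each $l$, take $\lfloor K(1-\phi_l+\delta)t_l/\alpha\rfloor$ non-null hypotheses with $P_i=s_l$ and $Q_i=0$. The remaining hypotheses are null, and they form a fraction $1-O(\varepsilon)$ of the total.

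For small $\varepsilon$, the numbers $m_ls_l$ lie in $(0,1)$ and decrease strictly in $l$. So there is a random variable $Y$ on $\{s_L,\dots,s_1,1\}$ with $\Prob(Y\le s_l)=m_ls_l$. Draw $J\in[L]$ with $\Prob(J\ge l)=1/m_l$. Given $J=j$, let the null p-values be i.i.d.\ with the law of $Y$ conditioned on $Y\ge s_j$, and let every null proxy equal $t_j$.

\paragraph{Validity.} Let $y_j=\Prob(Y<s_j)$, so that $y_j=O(\varepsilon)s_j$. For a null $i$,
\begin{equation}\label{eq:condcdf}
\Prob(P_i\le s_l\mid J=j)=\frac{m_ls_l-y_j}{1-y_j}\,\ind{l\le j}\le m_ls_l\,\ind{l\le j}.
\end{equation}
Averaging over $J$ gives $\Prob(P_i\le s_l)\le s_l$. The only other value of $P_i$ is $1$, so $P_i$ is valid.

\paragraph{Positive dependence.} Put $Z=s_J$ and fix a null $i$. Given $P_i=x$, the mass function of $Z$ is proportional to
\[
\frac{\Prob(Z=z)}{\Prob(Y\ge z)}\,\ind{z\le x}.
\]
This is a fixed measure truncated at $x$, so $Z$ is stochastically nondecreasing in $x$. Given $(Z,P_i)$, the other null p-values are independent, and their common law depends only on $Z$ and is stochastically nondecreasing in it. The null proxies equal $Z/(1-\gamma)$, and the non-null coordinates are constants. Hence $\Prob((\bP,\bQ)\in D\mid P_i=x)$ is nondecreasing in $x$ for every increasing $D$. Averaging over $\{P_i\le x\}$ preserves this monotonicity, so $\bP$ is PRDS.

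\paragraph{The discoveries.} All active p-values lie in $\{t_L,\dots,t_1,1/(1-\gamma)\}$, and the last of these values never satisfies \eqref{eq:crossing}. Condition on $J=j$ and take $l\le j$. By \eqref{eq:condcdf}, a null hypothesis has $\tilde P_i\le t_l$ with probability
\[
\gamma t_j+(1-\gamma t_j)\Prob(P_i\le s_l\mid J=j)=t_l\bigl(\gamma\ind{l=j}+(1-\gamma)m_l+O(\varepsilon)\bigr).
\]
These events are conditionally independent across the nulls. As $K\to\infty$, the law of large numbers gives, in probability,
\begin{align*}
\frac{\alpha}{Kt_l}\#\{i\in\Ncal:\tilde P_i\le t_l\}&\to\phi_l-\gamma\alpha\ind{l<j}+O(\varepsilon),\\
\frac{\alpha}{Kt_l}\#\{i\notin\Ncal:\tilde P_i\le t_l\}&\to1-\phi_l+\delta+O(\varepsilon).
\end{align*}
The two limits sum to $1+\delta-\gamma\alpha\ind{l<j}+O(\varepsilon)$. For small $\varepsilon$, this exceeds $1$ when $l=j$ and is below $1$ when $l<j$. So, with probability tending to one, $t_j$ is the largest value satisfying \eqref{eq:crossing}. The FDP therefore converges in probability to $\phi_j/(1+\delta)+O(\varepsilon)$.

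Average over $J$, and let $K\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. This shows that the supremum of the FDR is at least $\E[\phi_J]=\gamma\alpha+\beta\,\E[m_J]$. Finally,
\[
\E[m_J]=1+\sum_{l=2}^L\frac{m_l-m_{l-1}}{m_l}=1+(L-1)(1-b^{1/L}),
\]
which tends to $1+\log(1/b)$ as $L\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

In both constructions the null p-values are i.i.d.\ and the non-null p-values are constants, so $\bP$ is independent.

\paragraph{Proof of \eqref{eq:ind1}.} Fix $\delta\in(0,\gamma\alpha)$ and a small $\varepsilon>0$, and let $K$ be large. Take $\lfloor K(1-\alpha+\delta)\varepsilon/\alpha\rfloor$ non-nulls with $P_i=(1-\gamma)\varepsilon$ and $Q_i=0$. Let the null p-values take the values $\beta/K$, $(1-\gamma)\varepsilon$ and $1$, with $\Prob(P_i\le s)=s$ at each of these points. Let $E$ be the event that some null p-value equals $\beta/K$. As $K\to\infty$, we have $\Prob(E)\to1-e^{-\beta}+O(\varepsilon)$. Set all null proxies to $0$ on $E$, and to $\varepsilon$ off $E$.

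The active p-values lie in $\{\alpha/K,\varepsilon,1/(1-\gamma)\}$. The number of nulls with $\tilde P_i\le\varepsilon$ equals
\[
N((1-\gamma)\varepsilon)\ \text{ on }E,\qquad \#\{i\in\Ncal:P_i\le(1-\gamma)\varepsilon\text{ or }U_i\le\gamma\varepsilon\}\ \text{ off }E.
\]
Unconditionally, both counts are binomial. Multiplied by $\alpha/(K\varepsilon)$, they converge in probability to $\beta+O(\varepsilon)$ and $\alpha+O(\varepsilon)$ respectively. On the same scale, the non-nulls contribute $1-\alpha+\delta$ in the limit.

For small $\varepsilon$, the following therefore holds outside an event of vanishing probability. On $E$, the value $\varepsilon$ fails \eqref{eq:crossing} while $\alpha/K$ satisfies it, so the FDP is $1$. Off $E$, the value $\varepsilon$ satisfies \eqref{eq:crossing}, and the FDP is $\alpha/(1+\delta)+O(\varepsilon)$. Letting $K\to\infty$, $\varepsilon\to0$ and $\delta\to0$ in turn gives $\Psi_{\mathrm{ind}}\ge1-e^{-\beta}+\alpha e^{-\beta}$, which is \eqref{eq:ind1}.

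\paragraph{Proof of \eqref{eq:ind2}.} Fix $n<K$. Let hypotheses $1,\dots,n$ be non-null with $P_i=\beta i/K$, and let the other p-values be uniform nulls. Define
\[
J=\Bigl\lceil\frac K\beta\min_{i\in\Ncal}P_i\Bigr\rceil,\qquad Q_i=\ind{P_i>\beta J/K}.
\]
Extend $\bU$ to an infinite i.i.d.\ sequence independent of $\bP$, and let $J+\Gamma_v$ be the $v$th index $i>J$ with $U_i\le\gamma$. The sequence $(\Gamma_v)$ is independent of $J$. Its increments are i.i.d.\ geometric, with mean $1/\gamma$ and variance at most $1/\gamma^2$. Put $H=\sup_{v\ge1}\Gamma_v/v$. Doob's $L^2$ inequality for the reverse martingale $\Gamma_v/v-1/\gamma$ gives $\E[H]\le3/\gamma$.

Suppose that $J\le n$. Hypotheses $1,\dots,J$ and the smallest null are queried, and their active p-values are at most $\alpha J/K$. They are all rejected, so $R>J$ and $V\ge1$. A non-null $i>J$ has $Q_i=1$, so it can be rejected only if $U_i>\gamma$ and $i\le R$. Counting the true discoveries gives
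\[
R-V\le R-\#\{i:J<i\le R,\ U_i\le\gamma\}.
\]
Thus at most $V$ indices $i\in(J,R]$ have $U_i\le\gamma$, which means that $R<J+\Gamma_{V+1}$. Since $V\ge1$, it follows that $R/V\le J+2H$. By Jensen's inequality, conditionally on $J$,
\[
\FDR(\Ract)\ge\E\left[\frac{\ind{J\le n}}{J+6/\gamma}\right].
\]

As $K\to\infty$, $J$ converges in law to $\lceil\xi/\beta\rceil$, where $\xi$ is standard exponential. Let $K\to\infty$ and then $n\to\infty$, and use $\lceil\xi/\beta\rceil\le\xi/\beta+1/\gamma$. With $d=7\beta/\gamma$, we obtain
\[
\Psi_{\mathrm{ind}}\ge\beta\int_0^\infty\frac{e^{-x}}{x+d}\,dx\ge\beta\int_0^1\frac{1-x}{x+d}\,dx\ge\beta\bigl(\log(1+1/d)-1\bigr).
\]
Since $\log(1+1/d)\ge\log(1+\gamma/\beta)-\log7$ and $1+\log7<3$, this proves \eqref{eq:ind2}. \qed

\subsection{Proof of Proposition~\ref{prop:power}}\label{app:power}

Condition on $(\bP,\bQ)$ and put $\rho=1-\gamma\alpha'$. We first treat any constant slope $a>\alpha'/\rho$. This includes the first case of the proposition. Choose $\eta\in(0,1)$ with $\alpha'/a\le(1-\eta)^2\rho$. For $k\in[K]$, let $s_k=(1-\gamma)\alpha'k/K$ and
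\[
n_k=\#\{i:P_i\le s_k\},\qquad A_k=\#\{i\in\Acal:P_i\le s_k\},\qquad B_k=\#\{i:U_i\le\gamma\alpha'k/K\}.
\]
Here $n_k$ is a constant, $A_k$ is binomial with mean $(1-\gamma)n_k$, and $B_k$ is binomial with mean $(1-\rho)k$. We use the Chernoff bounds for a binomial variable $X$ with mean $\mu$:
\[
\Prob(X\ge\mu+y)\le e^{-y^2/(2(\mu+y))}\quad(y>0),\qquad \Prob(X\le(1-\eta)\mu)\le e^{-\eta^2\mu/2}.
\]

Let $F_k$ be the event that $|\Rcal'|=k$ and some queried member of $\Rcal'$ is not in $\Raud$. On $F_k$, every queried member of $\Rcal'$ has $P_i\le s_k$, and every unqueried member has $U_i\le\gamma Q_i\le\gamma\alpha'k/K$. Hence $k\le n_k+B_k$ and $\tau<s_k$. The second inequality forces $A_k<Ks_k/a$. Otherwise at least $A_k$ audited p-values would be at most $aA_k/K$, which gives $\hat k\ge A_k$ and $\tau\ge s_k$.

If $n_k<(1-\eta)\rho k$, then $F_k$ implies $B_k>(1-\rho)k+\eta\rho k$. This has probability at most $e^{-\eta^2\rho^2k/2}$. If instead $n_k\ge(1-\eta)\rho k$, then $F_k$ implies
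\[
A_k<(1-\gamma)(1-\eta)^2\rho k\le(1-\eta)(1-\gamma)n_k.
\]
This has probability at most $e^{-c_0k}$, where $c_0=\eta^2(1-\eta)(1-\gamma)\rho/2$. Since $\rho\ge1-\gamma$, we have $\Prob(F_k)\le e^{-c_0k}$ in both cases. Summing over $k\ge r$ gives the bound $e^{-c_0r}/(1-e^{-c_0})$.

Now let $a=\alpha/(1-\hat\gamma\alpha)$ and $\alpha'<\alpha$. Choose $\theta\in(0,\gamma)$ so small that $a_0=\alpha/(1-(\gamma-\theta)\alpha)$ exceeds $\alpha'/\rho$. The set $\Raud$ is nondecreasing in the slope, and $a\ge a_0$ unless $\hat\gamma<\gamma-\theta$. We may assume that $r\le K$, so Hoeffding's inequality bounds the probability of this exception by $e^{-2\theta^2r}$. Adding the bound for the constant slope $a_0$ completes the proof. \qed

\end{document}
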